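# Dual Consensus and Splitting Methods Need No Lagrange Multiplier When the Solution Set Is Bounded

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the dual consensus algorithms DUCA and Pro-DUCA on closed convex problems with globally-coupled constraints that may have no Lagrange multiplier, or no feasible point. We assume that the minimizers of the objective among the points of least constraint violation form a nonempty bounded set. With unchanged parameters and without averaging, the iterates then approach this set, their objective values tend to its optimal value, and their residuals tend to the least residual at the rate $O(1/\sqrt k)$. In finite dimensions, the same holds for Douglas–Rachford splitting, the Chambolle–Pock method, and ADMM with solvable subproblems. In Hilbert spaces it holds under a coercivity condition, with weak cluster points. The main tool is a new estimate for proximal point iterations on saddle functions, in which the size of the primal iterates is divided by $\sqrt k$ while the size of an approximate multiplier is divided by $k$. Examples show that the residual rate cannot be replaced by any faster one, that the objective admits no rate, that the iterates need not converge to a single point, and that the boundedness assumption cannot be dropped.

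## I. Introduction

When agents in a network share resources, their local decisions are linked by globally-coupled constraints. A standard remedy gives each agent a copy of the Lagrange multiplier and drives the copies to agreement. Liu, Wu, Wang and Lu [1] unified many such schemes, including [2] and special cases of [3], [4], in the algorithms DUCA and Pro-DUCA. Under Slater's condition, they proved $O(1/k)$ rates for the averaged iterates.

Slater's condition involves the data of all agents, so no agent can check it alone. It fails when a resource has no slack or is overbooked, and with nonlinear constraints there may then be no multiplier to agree on. The same difficulty affects Douglas–Rachford splitting (DRS), the alternating direction method of multipliers (ADMM), and the Chambolle–Pock method. Their classical convergence proofs [5]–[8] measure the distance to a primal-dual solution. Without one, the sequence governing DRS is unbounded [6].

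Existing analyses of this situation are mainly of two kinds. The first controls averages, subsequences, or differences of the iterates [9]–[11]. The second treats infeasible problems by shifting the constraints, in settings where the shifted problem has a multiplier [12]–[14]. To our knowledge, it has remained open whether the actual iterates solve the problem when no multiplier exists, even for DRS in finite dimensions with a unique minimizer.

We show that they do whenever the solution set is nonempty and bounded. Our contributions are the following.

1. We prove a residual estimate for preconditioned proximal point iterations on saddle functions that does not require a saddle point (Theorem 1). It requires a point of least violation, primal iterates that are bounded on average, and values that are bounded below.
2. If the least-violation problem is closed and convex and has a nonempty bounded solution set, the last iterates of DUCA and Pro-DUCA approach that set and converge in value (Theorem 3). For compact local sets and bounded constraint functions, we give rates that involve no multiplier (Theorem 4).
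3. We prove the corresponding result for DRS, the Chambolle–Pock method, and ADMM with solvable subproblems (Theorem 5). In particular, for closed convex functions on $\mathbb R^n$ with a proper sum, DRS converges to the minimizer of the sum whenever there is exactly one.
4. We show by examples that the rate, the mode of convergence and the boundedness assumption are sharp (Theorem 6 and Proposition 3).

Section II states the problem. Section III puts the algorithms in a common form, and Section IV relates it to earlier work. Section V contains the convergence analysis, Section VI the examples, and Section VII the conclusion.

*Notation and Definition:* $\mathcal P_S$ is the projection onto $S$, and $[\cdot]_+$ is the entrywise positive part. For a positive semidefinite operator $M$, we write $\langle a,b\rangle_M=\langle a,Mb\rangle$ and $\|a\|_M^2=\langle a,a\rangle_M$. A function is *closed* if it is lower semicontinuous. We use two recession facts in finite dimensions [22, Theorems 8.4 and 8.6]. An unbounded closed convex set contains a ray. A closed proper convex function that is bounded above on one ray is nonincreasing on every ray with the same direction.

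## II. Problem and Motivation

The $N$ agents of a connected network wish to solve

$$
\min_{x_i\in X_i}\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad \sum_{i=1}^N g_i(x_i)\le 0_m,\qquad \sum_{i=1}^N h_i(x_i)=0_p. \tag{CC}
$$

**Assumption 1.** Each $X_i\subseteq\mathbb R^{d_i}$ is nonempty, closed and convex. The function $f_i$ and the entries of $g_i$ are real-valued, convex and lower semicontinuous on $X_i$, and $h_i$ is affine.

Let $X=\prod_iX_i$ and $f(x)=\sum_if_i(x_i)$, and let $\tilde g(x)$ stack the vectors $(g_i(x_i),h_i(x_i))$. Put $E=\mathbf 1_N\otimes I_{m+p}$ and $\mathcal C=\mathbb R^m_+\times\{0_p\}$. The *residual*

$$
r(x)=\Big(\big[\textstyle\sum_i g_i(x_i)\big]_+,\ \sum_i h_i(x_i)\Big)
$$

is the element of least norm in $E^T\tilde g(x)+\mathcal C$. The union $U$ of these sets over $x\in X$ is convex. Let $r^\star$ be the element of least norm in its closure. For $w\in U$ and $x\in X$,

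$$
\langle r^\star,w-r^\star\rangle\ge0,\qquad \|r(x)-r^\star\|^2\le\|r(x)\|^2-\|r^\star\|^2. \tag{1}
$$

A point minimizes $\|r(x)\|$ over $X$ exactly when it is feasible for the *least-violation problem*

$$
\min_{x\in X}\ f(x)\quad\text{s.t.}\quad r^\star\in E^T\tilde g(x)+\mathcal C. \tag{LV}
$$

Denote its optimal value by $f^\star$ and its solution set by $X^\star$. If (CC) is feasible, then $r^\star=0$ and (LV) is (CC).

**Assumption 2.** $X^\star$ is nonempty and bounded.

This holds if the $X_i$ are compact, as [1] requires for DUCA. It also holds if (CC) has a unique solution.

Assuming a multiplier for (LV) would be much more restrictive. Consider minimizing $x_1+x_2$ subject to $x_1^2+x_2^2\le c$. For $c>0$ the multiplier is $1/\sqrt{2c}$. For every $c\le0$, we have $X^\star=\{0\}$ and (LV) has no multiplier. In general, if an inequality entry of $r^\star$ is positive, then (LV) cannot satisfy Slater's condition, because a strictly feasible point would have a smaller residual.

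## III. The Algorithms in a Unified Form

### A. Review of DUCA and Pro-DUCA

The following are the parameter conditions of [1].

**Assumption 3.** $\rho>0$ and $\alpha\ge0$. The $N\times N$ matrices $P_A,P_H,P_{\tilde H}$ are symmetric positive semidefinite. Moreover, $P_H\succeq P_{\tilde H}$, these two have null space $\operatorname{span}(\mathbf 1_N)$, and $P_D=P_A+\rho P_H$ is diagonal and positive definite.

Let $A,H,\tilde H,D$ be the Kronecker products of these matrices with $I_{m+p}$, and let $\mathcal K=(\mathbb R^m_+\times\mathbb R^p)^N$. From any $x^0$, $y^0\in\mathcal K$ and $z^0$, the updates are

$$
x^k\in\arg\min_{x\in X}\Big\{f(x)+\tfrac12\big\|\mathcal P_{\mathcal K}[Ay^{k-1}-\tilde H^{1/2}z^{k-1}+\tilde g(x)]\big\|^2_{D^{-1}}+\tfrac\alpha2\|x-x^{k-1}\|^2\Big\}, \tag{2}
$$

$$
y^k=D^{-1}\mathcal P_{\mathcal K}[Ay^{k-1}-\tilde H^{1/2}z^{k-1}+\tilde g(x^k)],\qquad z^k=z^{k-1}+\rho\tilde H^{1/2}y^k. \tag{3}
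$$

DUCA has $\alpha=0$ and Pro-DUCA has $\alpha>0$. Distributed implementations are given in [1]. Since $z$ acts only through $\tilde H^{1/2}z$, we may assume $z^0\in\operatorname{range}\tilde H$.

### B. Proximal Sequences with Drift

Let $F(\xi,u)$ be a closed proper convex function on a product of two real Hilbert spaces. The goal is to minimize $F(\cdot,0)$, so $u$ plays the role of a residual. Let $M$ be a bounded self-adjoint positive semidefinite operator on the product. Let $v$ satisfy

$$
\langle v,u\rangle\ge0\quad\text{for all }(\xi,u)\in\operatorname{dom}F, \tag{4}
$$

and put $\nu=(0,v)$. We call $\omega_k=(\xi_k,\eta_k)$, $k\ge0$, a *proximal sequence with drift $v$* if, for each $k\ge1$, there are $\pi_k,u_k$ such that

$$
(\pi_k,-\eta_k)\in\partial F(\xi_k,u_k),\qquad M\delta_k=(-\pi_k,u_k),\qquad \delta_k:=\omega_k-\omega_{k-1}-\nu. \tag{5}
$$

For $v=0$, this is the proximal point method with preconditioner $M$ for the Lagrangian of $F$. The drift accounts for infeasibility and is used only in the analysis. Define $\varphi_k=F(\xi_k,u_k)$ and $s_k\ge0$ by

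$$
s_k^2=\|\delta_k\|_M^2+2\langle v,u_k\rangle=\|\delta_k+\nu\|_M^2-\|\nu\|_M^2. \tag{6}
$$

By (4) and (5), $\|\delta_k\|_M\le s_k$ and $\|u_k\|\le\|M\|^{1/2}s_k$.

For DUCA and Pro-DUCA, set

$$
\kappa=\operatorname{tr}P_D,\qquad v=Er^\star/\kappa,\qquad J=(\rho(H-\tilde H))^{1/2}.
$$

Let $\xi=(x,t,z,e)$. Define $F(\xi,u)=f(x)+\frac12\|e\|^2$ if

$$
x\in X,\quad t-\tilde g(x)\in\mathcal C^N,\quad z\in\operatorname{range}\tilde H,\quad u=t-\tilde H^{1/2}z-Je-Av, \tag{7}
$$

and $F(\xi,u)=+\infty$ otherwise. Let $M=\operatorname{diag}(\alpha I,0,I/\rho,0,A)$.

**Proposition 1.** *Suppose Assumptions 1 and 3 hold.*

1. *The iterates (2)–(3) form a proximal sequence with drift $v$, with $\eta_k=y^k$ and $\xi_k=(x^k,t^k,z^k,Jy^k)$ for suitable $t^k$. Moreover,*

$$
\|r(x^k)\|^2-\|r^\star\|^2\le\kappa s_k^2,\qquad \alpha\|x^k-x^{k-1}\|^2+\rho\|y^k\|_{\tilde H}^2+\|y^k-y^{k-1}-v\|_A^2\le s_k^2. \tag{8}
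$$

2. *A subset of $\operatorname{dom}F$ on which $x,e,u$ are bounded is bounded. If $\|\tilde g\|\le\Lambda$ on $X$, then $\|t\|+\|z\|\le C(\Lambda+\|e\|+\|u\|)$ on $\operatorname{dom}F$, where $C$ depends only on $N,\rho,P_A,P_H,P_{\tilde H}$.*
3. *We have $\inf F(\cdot,0)=f^\star$, and the $x$-components of the minimizers form $X^\star$. Under Assumption 2, the set of minimizers is nonempty and bounded, and (2) has a solution even for $\alpha=0$.*

*Proof.* See Appendix A. ∎

### C. Splitting Methods

Here and in Theorem 5, $f$ and $g$ are arbitrary closed proper convex functions on real Hilbert spaces, and $K,L$ are bounded linear operators. Consider minimizing $f(x)+g(w)$ subject to $Kx+Lw=c$. Let $r$ be the element of least norm in the closure of $K\operatorname{dom}f+L\operatorname{dom}g-c$. The least-violation problem is

$$
\min\ f(x)+g(w)\quad\text{s.t.}\quad Kx+Lw-c=r. \tag{LV$'$}
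$$

We index ADMM, with penalty $\beta>0$, so that the multiplier update lies between the two minimizations:

$$
\begin{aligned}
w^k&\in\arg\min_w\ g(w)+\langle\lambda^{k-1},Lw\rangle+\tfrac\beta2\|Kx^{k-1}+Lw-c\|^2,\\
\lambda^k&=\lambda^{k-1}+\beta(Kx^{k-1}+Lw^k-c),\\
x^k&\in\arg\min_x\ f(x)+\langle\lambda^k,Kx\rangle+\tfrac\beta2\|Kx+Lw^k-c\|^2.
\end{aligned}\tag{9}
$$

We assume that these minima are attained. For $L=-I$, $c=0$, and $\tau,\beta>0$ with $\tau\beta\|K\|^2\le1$, the Chambolle–Pock method is

$$
\begin{aligned}
x^k&=\operatorname{prox}_{\tau f}(x^{k-1}-\tau K^*\eta_{k-1}),\\
w^k&=\operatorname{prox}_{g/\beta}\big(\eta_{k-1}/\beta+K(2x^k-x^{k-1})\big),\\
\eta_k&=\eta_{k-1}+\beta\big(K(2x^k-x^{k-1})-w^k\big).
\end{aligned}\tag{10}
$$

For $K=I$ and $\beta=1/\tau$, this is DRS with governing sequence $x^k-\tau\eta_k$.

**Proposition 2.** *Suppose (LV′) has a feasible point of finite value. For each of (9) and (10), there is a continuous affine function $T(x,w)$ with the following properties. Let $F(x,w,u)=f(x)+g(w)-T(x,w)$ if $u=Kx+Lw-c-r$, and $+\infty$ otherwise. Then $0\le T\le\beta\langle r,u\rangle$ on $\operatorname{dom}F$, and $\xi_k=(x^k,w^k)$ is the primal part of a proximal sequence for $F$ with drift $\beta r$.*

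*Proof.* See Appendix B. ∎

## IV. Connections to Earlier Work

### A. Results without a Multiplier

Ryu, Liu and Yin [9] analyze DRS and ADMM on pathological problems. Under strong duality, they identify the limit of the running means of the objective values, and the limit inferior of those values. Malitsky [10] treats the Chambolle–Pock method for possibly inconsistent linear equality constraints. He shows that the *averaged* iterates approach the solution set when it is bounded, so our hypothesis already appears in his work. We obtain full limits and treat the iterates themselves, with nonlinear constraints or two arbitrary closed convex functions.

For the centralized augmented Lagrangian method, convergence without multipliers and on infeasible problems is studied in [15], [16]. There the dual iterates follow a proximal ascent on a single concave function. Splitting and consensus methods lack this property, and Lemma 2 provides a substitute.

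### B. Results with a Multiplier

The proximal point interpretation of splitting methods is known [6], [17], [18], and [4] uses it for coupled constraints. Subtracting a linear drift is also a known device for infeasible problems [13], [14]. Lemma 1 adapts these standard arguments.

Let $Z$ be the initial distance to a primal-dual solution. The classical last-iterate residual bound is $Z/\sqrt k$ [19], [20], and the exponent is sharp for ADMM [21]. For proximal minimization, the order is $Z/k$ [19]. Theorem 1 connects the two bounds. When a multiplier exists, only the primal part of the distance is subject to the slower rate.

## V. Convergence Analysis

### A. Analysis of Proximal Sequences

Fix $\xi^\circ$ with $F^\circ:=F(\xi^\circ,0)<\infty$, and fix any $\eta^\circ$. Define

$$
\zeta_k=\omega_k-k\nu-(\xi^\circ,\eta^\circ),\qquad Z=\|\zeta_0\|_M,\qquad \varrho_k=\|(\xi_k-\xi^\circ,0)\|_M,
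$$

$$
\gamma_k=\varphi_k-F^\circ+\langle\eta^\circ,u_k\rangle,\qquad \ell_k=\varphi_k-F^\circ+\langle\eta_k,u_k\rangle.
$$

**Lemma 1.** *Every proximal sequence with drift satisfies, for $k\ge1$,*

$$
s_{k+1}^2+\|\delta_{k+1}-\delta_k\|_M^2\le s_k^2, \tag{11}
$$

$$
\gamma_k\le s_k\|\zeta_k\|_M,\qquad \|\zeta_k\|_M^2+\sum_{j=1}^k(s_j^2+2\gamma_j)\le Z^2, \tag{12}
$$

$$
\gamma_k-s_k(\|\zeta_k\|_M+\varrho_k)\le\ell_k\le s_k\varrho_k. \tag{13}
$$

*Proof.* See Appendix C. ∎

If $(\xi^\circ,\eta^\circ)$ is a primal-dual solution, then $\gamma_j\ge0$, and (11)–(12) give $s_k\le Z/\sqrt k$. If we only know that $\gamma_j\ge-\varepsilon$, they give $s_k^2\le Z^2/k+2\varepsilon$. This is too weak to control the product $s_k\|\zeta_k\|_M$ in (12).

The next lemma supplies the missing factor $1/k$. By (11), the steps change slowly, so the path is nearly straight over about $\sqrt k$ iterations. A long straight path with a bounded primal part must move in the dual variable. Such motion raises the Lagrangian value $\ell_k$, which by (13) has little room to rise.

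**Lemma 2.** *For $j\ge1$, $n\ge1$ and $i=j+n$,*

$$
\frac n2s_i^2\le\frac{n(n-1)}4(s_j^2-s_i^2)+\ell_i-\ell_j+2s_j(\varrho_i+\varrho_j). \tag{14}
$$

*Proof.* The subgradient inequality at step $j$, evaluated at $(\xi_i,u_i)$, is

$$
\varphi_i\ge\varphi_j+\langle\pi_j,\xi_i-\xi_j\rangle-\langle\eta_j,u_i-u_j\rangle.
$$

It rearranges to $\langle\eta_i-\eta_j,u_i\rangle\le\ell_i-\ell_j-\langle\pi_j,\xi_i-\xi_j\rangle$. Using $M\delta_i=(-\pi_i,u_i)$, we get

$$
\begin{aligned}
\langle\omega_i-\omega_j,\delta_i\rangle_M&\le\ell_i-\ell_j-\langle\pi_i+\pi_j,\xi_i-\xi_j\rangle\\
&\le\ell_i-\ell_j+2s_j(\varrho_i+\varrho_j).
\end{aligned}\tag{15}
$$

The last step uses $s_i\le s_j$ and $|\langle\pi_k,\xi\rangle|=|\langle\delta_k,(\xi,0)\rangle_M|\le s_k\|(\xi,0)\|_M$.

For $j<l\le i$, the Cauchy–Schwarz inequality and (11) give $\|\delta_l-\delta_i\|_M^2\le(i-l)(s_j^2-s_i^2)$. Hence

$$
\begin{aligned}
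\langle\delta_l+\nu,\delta_i\rangle_M&\ge\tfrac12\|\delta_i\|_M^2-\tfrac12\|\delta_l-\delta_i\|_M^2+\langle v,u_i\rangle\\
&\ge\tfrac12s_i^2-\tfrac12(i-l)(s_j^2-s_i^2).
\end{aligned}
$$

Since $\omega_i-\omega_j=\sum_{l=j+1}^i(\delta_l+\nu)$, summing over $l$ and applying (15) proves (14). ∎

**Theorem 1 (residual estimate).** *Consider a proximal sequence with drift. Suppose there are $\varepsilon,\Delta\ge0$ such that $\gamma_k\ge-\varepsilon$ and $\sum_{j=1}^k\varrho_j\le k\Delta$ for all $k\ge1$. Then, with a universal constant $C$,*

$$
s_k\le C\left(\frac{\Delta+\sqrt\varepsilon}{\sqrt k}+\frac Zk\right)\qquad\text{for all }k\ge1. \tag{16}
$$

*Proof.* Let $n=\lceil\sqrt k/6\rceil$, so that $n\le k$ and $n(n-1)\le2(n-1)^2\le k/18$. By (12),

$$
\|\zeta_j\|_M\le W:=(Z^2+4k\varepsilon)^{1/2}\qquad(j\le2k).
$$

We sum (14) over $j=k,\dots,2k-1$ and bound each part.

- The left sides sum to at least $kn\,s_{3k}^2/2$.
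- The differences $s_j^2-s_{j+n}^2$ telescope to at most $ns_k^2$.
- The last terms sum to at most $12k\Delta s_k$.
- By (13), the differences of $\ell$ sum to

$$
\sum_{j=2k}^{2k+n-1}\ell_j-\sum_{j=k}^{k+n-1}\ell_j\le n\varepsilon+nWs_k+3k\Delta s_k.
$$

Multiply the resulting inequality by $6/n$ and write $Q_k=ks_k^2$. This gives

$$
Q_{3k}\le\frac{Q_k}{12}+6\varepsilon+\Big(\frac{6W}{\sqrt k}+540\Delta\Big)\sqrt{Q_k}.
$$

Now use $a\sqrt Q\le Q/12+3a^2$. With $B_k=\varepsilon+\Delta^2+Z^2/k$ and $C_0=6\cdot540^2$, we obtain

$$
Q_{3k}\le Q_k/6+C_0B_k.
$$

By (12), $Q_1\le Z^2+2\varepsilon$. Since $B_k\le3B_{3k}$, induction gives $Q_k\le6C_0B_k$ whenever $k$ is a power of $3$. As $s_k$ is nonincreasing, $s_k^2\le54C_0B_k/k$ for every $k$. ∎

We call $F$ *level-bounded* if the set $\{(\xi,u):F(\xi,u)\le R,\ \|u\|\le R\}$ is bounded for every $R$.

**Theorem 2 (convergence without a saddle point).** *Consider a proximal sequence with drift, and suppose $F(\cdot,0)$ is not identically $+\infty$.*

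1. *If $(\xi_k)$ is bounded, then $F(\cdot,0)$ attains its minimum $F^\star$, $s_k=O(1/\sqrt k)$, and $\varphi_k\to F^\star$. Every weak cluster point of $(\xi_k)$ is a minimizer.*
2. *If $F$ is level-bounded, then $(\xi_k)$ is bounded.*
3. *In finite dimensions, $F$ is level-bounded if $\arg\min F(\cdot,0)$ is nonempty and bounded.*

*Proof.* Take $\eta^\circ=0$. By (11), $\|u_k\|\le b:=\|M\|^{1/2}s_1$ for all $k$.

1) The function $F$ has a continuous affine minorant, so $\gamma_k$ is bounded below. Theorem 1 gives $s_k=O(1/\sqrt k)$, and hence $u_k\to0$ in norm.

Let $\underline\varphi=\liminf\varphi_k$. By (12), $\underline\varphi\le F(\xi^\circ,0)$ for every admissible $\xi^\circ$. A subsequence realizing $\underline\varphi$ has a weak cluster point $\bar\xi$, and weak lower semicontinuity gives $F(\bar\xi,0)\le\underline\varphi$. Thus $\bar\xi$ is a minimizer and $\underline\varphi=F^\star$.

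Now choose $\xi^\circ=\bar\xi$. Then $\liminf\gamma_k=0$, so (12) gives $\|\zeta_k\|_M^2=o(k)$. Therefore

$$
\varphi_k-F^\star\le s_k\|\zeta_k\|_M=O(k^{-1/2})\,o(k^{1/2})\to0.
$$

So $\varphi_k\to F^\star$, and lower semicontinuity shows that every weak cluster point is a minimizer.

2) Restrict $F$ to $\|u\|\le b$. Choose $R>0$ such that $F\ge F^\circ+1$ at all such points whose distance $d$ from $(\xi^\circ,0)$ is at least $R$. Convexity gives $F\ge F^\circ+d/R$ at these points. At the remaining points $F$ is bounded below. So for some $\varepsilon\ge0$,

$$
\gamma_k\ge\|\xi_k-\xi^\circ\|/R-\varepsilon\qquad(k\ge1). \tag{17}
$$

With (12), this yields $\sum_{j\le k}\|\xi_j-\xi^\circ\|\le R(k\varepsilon+Z^2/2)$ and $\|\zeta_k\|_M=O(\sqrt k)$. Theorem 1 now applies and gives $s_k=O(1/\sqrt k)$. Hence $\gamma_k\le s_k\|\zeta_k\|_M=O(1)$, and (17) bounds $(\xi_k)$.

3) Otherwise $F$ is bounded above on a ray on which $u$ is bounded. The direction of this ray is $(d,0)$ with $d\ne0$. Then $F(\cdot,0)$ is nonincreasing in direction $d$ from any minimizer, so the set of minimizers is unbounded. ∎

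### B. Convergence of DUCA and Pro-DUCA

**Theorem 3.** *Suppose Assumptions 1–3 hold. From every starting point, DUCA and Pro-DUCA are well defined and satisfy the following.*

1. *The sequence $(x^k)$ is bounded, $\operatorname{dist}(x^k,X^\star)\to0$, and $f(x^k)\to f^\star$.*
2. *$\|r(x^k)-r^\star\|=O(1/\sqrt k)$. If $r^\star\ne0$, then $\|r(x^k)\|-\|r^\star\|=O(1/k)$.*
3. *For all agents $i,j$, we have $y_i^k-y_j^k=O(1/\sqrt k)$ and $y_i^k-y_i^{k-1}=r^\star/\kappa+O(1/\sqrt k)$.*

*Proof.* By Proposition 1, all three parts of Theorem 2 apply. Claim 2 follows from (1) and (8).

Also by (8), $\|y^k\|_{\tilde H}=O(1/\sqrt k)$. The matrices $H$ and $J$ vanish on the null space of $\tilde H$. So the same rate holds for $y_i^k-y_j^k$, for $\|y^k\|_H$, and for $Jy^k$. Since $\varphi_k=f(x^k)+\frac12\|Jy^k\|^2$, claim 1 follows.

Finally, $y^k-y^{k-1}-v$ is $O(1/\sqrt k)$ in both $\|\cdot\|_A$ and $\|\cdot\|_H$. As $A+\rho H\succ0$, claim 3 follows. ∎

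Thus every agent recovers the network's least residual, up to the factor $\kappa$, from the increments of its own dual variable.

For explicit rates, call $y^\circ\in\mathbb R^m_+\times\mathbb R^p$ an *$\varepsilon$-multiplier* if

$$
f(x)+\langle y^\circ,E^T\tilde g(x)-r^\star\rangle\ge f^\star-\varepsilon\qquad\text{for all }x\in X.
$$

**Theorem 4 (explicit rates).** *Suppose Assumptions 1 and 3 hold, $X$ is compact, and $\Lambda:=\sqrt\alpha\operatorname{diam}X+\sup_X\|\tilde g\|$ is finite. Let $x^0\in X$ and $y^0=z^0=0$. For every $\varepsilon$-multiplier $y^\circ$ and every $k\ge1$, put*

$$
\theta_k=\frac{\Lambda+\sqrt\varepsilon}{\sqrt k}+\frac{\|y^\circ\|}k.
$$

*Then*

$$
\|r(x^k)-r^\star\|+\|y^k\|_{\tilde H}\le C\theta_k,\qquad |f(x^k)-f^\star|\le C\theta_k\big(\Lambda+\|y^\circ\|+\sqrt{k\varepsilon}\big),
$$

*where $C$ depends only on $N,\rho,P_A,P_H,P_{\tilde H}$.*

*Proof.* Let $\xi^\circ$ minimize $F(\cdot,0)$, and let $\eta^\circ=Ey^\circ$. By (3) and (6),

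$$
s_1^2\le\alpha\|x^1-x^0\|^2+\|y^1\|_D^2\le C\Lambda^2.
$$

Hence $\|u_k\|+\|Jy^k\|\le C\Lambda$. Proposition 1(2) then gives $\varrho_k\le C\Lambda$ and $Z\le C(\Lambda+\|y^\circ\|)$. Since $E^Tu_k\in E^T\tilde g(x^k)+\mathcal C-r^\star$, we have

$$
-\varepsilon\le f(x^k)-f^\star+\langle\eta^\circ,u_k\rangle\le\gamma_k.
$$

Theorem 1 gives $s_k\le C\theta_k$, and the first bound follows from (1) and (8). For the second, (12) gives $\gamma_k\le s_k(Z+\sqrt{2k\varepsilon})$. It remains to note that $|\langle\eta^\circ,u_k\rangle|\le C\|y^\circ\|s_k$ and $\varepsilon\le\theta_k\sqrt{k\varepsilon}$. ∎

**Remark 1.** The choice $y^\circ=0$, $\varepsilon=f^\star-\min_Xf$ is always available. It gives a residual bound that stays uniform as a problem passes from strictly feasible to infeasible. If an exact multiplier $y^\star$ exists, the residual is $O(\Lambda/\sqrt k+\|y^\star\|/k)$, whereas the classical argument gives $O((\Lambda+\|y^\star\|)/\sqrt k)$.

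### C. Convergence of Splitting Methods

**Theorem 5.** *Let $(x^k,w^k)$ be generated by (9) or (10), which includes DRS. Suppose (LV′) has a feasible point of finite value, and that one of the following holds:*

- *(a) the spaces are finite-dimensional and (LV′) has a nonempty bounded solution set;*
- *(b) the set $\{(x,w):f(x)+g(w)\le R,\ \|Kx+Lw-c\|\le R\}$ is bounded for every $R$;*
- *(c) the sequence $(x^k,w^k)$ is bounded.*

*Then $(x^k,w^k)$ is bounded, and all its weak cluster points solve (LV′). Moreover, $f(x^k)+g(w^k)$ tends to the optimal value of (LV′), and $\|Kx^k+Lw^k-c-r\|=O(1/\sqrt k)$. If the solution is unique, the sequence converges weakly to it.*

*Proof.* Take $F$ from Proposition 2. On $\operatorname{dom}F$, we have $|T|\le\beta\|r\|\|u\|$. So minimizing $F(\cdot,0)$ is (LV′), and (b) makes $F$ level-bounded. In each case Theorem 2 applies, and $T(x^k,w^k)\to0$ because $u_k\to0$. ∎

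For DRS in a Hilbert space, (b) holds if $\operatorname{dom}f$ is bounded, or if $f$ is coercive and $g$ is bounded below. No interior point is required.

## VI. Examples

Let $m=0$ and $p=1$. Agent 1 has the variable $x_1=(a,b)$, the objective $f(a,b)$, and $h_1(a,b)=b$. Every other agent has $X_i=\{0\}$ and $f_i=h_i=0$. Fix parameters satisfying Assumption 3, a point $x^0\in X$, and $y^0=z^0=0$.

First let $X_1=[0,1]^2$. Let $\mathcal F$ be the set of continuous convex functions on $X_1$ with $f(\cdot,0)=0$. It is complete in the uniform metric. Every $f\in\mathcal F$ gives a feasible problem with $f^\star=0$, whose solutions form the segment $[0,1]\times\{0\}$.

**Theorem 6 (sharpness).** *Let $\psi_k>0$ be any sequence tending to zero. For all $f$ in a dense $G_\delta$ subset of $\mathcal F$, the following hold.*

1. *For infinitely many $k$, both $x^k$ and $\frac1k\sum_{j=1}^kx^j$ have residual greater than $\psi_k/\sqrt k$ and objective value less than $f^\star-\psi_k$.*
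2. *If $\alpha>0$, every solution is a cluster point of $(x^k)$.*
3. *Extend $f$ by $+\infty$, and let $g$ be the indicator of the line $b=0$. Every solution is a cluster point of the DRS iterates $x^k$, for unit step and a fixed starting point.*

*Proof.* See Appendix D. ∎

In particular, the $O(1/k)$ rates of [1] do not survive the removal of Slater's condition. Also, convergence to the solution set cannot be strengthened to convergence to a point, even for DRS in the plane.

The next example has an unbounded solution set and a duality gap. Failures of DRS caused by a duality gap appear in [9].

**Proposition 3.** *Let $X_1=\mathbb R^2_+$, $f(a,b)=\max\{-1,-\sqrt{ab}\}$ and $\alpha>0$. The problem has solutions and $f^\star=0$, but $f(x^k)$ does not tend to $0$.*

*Proof.* See Appendix E. ∎

**Remark 2.** A duality gap does not always lead DRS to a wrong value, contrary to a conjecture in [9]. Let $f=\max\{-1,-a^{1/4}b^{1/2}\}$ on $\mathbb R_+^2$, and let $g$ be the indicator of $b=0$. The primal value is $0$ and the dual value is $-1$. Run DRS with unit step from the governing point $(1,-1)$. With $a_0=q_0=1$, the iterate $(a_k,b_k)$ minimizes

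$$
f(a,b)+\tfrac12(a-a_{k-1})^2+\tfrac12(b+q_{k-1})^2,
$$

and $q_k=q_{k-1}+b_k$. Since $f$ is nonincreasing in $a$, we have $a_k\ge a_{k-1}\ge1$. Since its slope in $b$ at zero is then $-\infty$, we have $b_k>0$. With $P_k=a_k^{1/4}b_k^{1/2}$, the optimality conditions give

$$
2a_k(a_k-a_{k-1})=q_kb_k\le P_k/2.
$$

Thus $a_k^2-a_{k-1}^2\le q_k^2-q_{k-1}^2$, so $a_k\le q_k$. Also $P_k\le\sqrt{a_k}/(2q_k)\le1/(2\sqrt{q_k})$. If $q_k\to\infty$, then $P_k\to0$. Otherwise $a_k$ is bounded and $b_k\to0$, so again $P_k\to0$. Hence the objective values tend to the primal value.

## VII. Conclusion

For closed convex problems in finite dimensions, a nonempty bounded set of least-violation solutions replaces both feasibility and Slater's condition in the convergence theory of DUCA, Pro-DUCA and the splitting methods of Section III-C. The dual variables may diverge. The estimate (16) shows that the steps, after removal of the drift, still shrink fast enough for the primal iterates to approach the solution set and converge in value. The examples identify what is lost with the multiplier: the $O(1/k)$ rate of the averages, any general rate for the objective, and convergence to a single solution.

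## Appendix

### A. Proof of Proposition 1

Assumption 3 gives $E^T\tilde H^{1/2}=E^TJ=0$ and $E^TAE=E^TDE=\kappa I$. The function $F$ is closed, proper and convex. On its domain,

$$
E^Tu=E^Tt-r^\star,\qquad E^Tt\in E^T\tilde g(x)+\mathcal C. \tag{18}
$$

Thus $\kappa\langle v,u\rangle=\langle r^\star,E^Tt-r^\star\rangle\ge0$ by (1), which is (4).

*Part 1.* Because $D$ is diagonal, $\Psi(w)=\frac12\|\mathcal P_{\mathcal K}[w]\|_{D^{-1}}^2$ is differentiable with gradient $D^{-1}\mathcal P_{\mathcal K}[w]$. It is nondecreasing in the inequality entries. Compare $x^k$ with $x^k+\theta(x-x^k)$ in (2), use convexity of $f$ and the $g_i$, and let $\theta\downarrow0$. For every $x\in X$, this gives

$$
f(x^k)+\langle y^k,\tilde g(x^k)\rangle\le f(x)+\langle y^k,\tilde g(x)\rangle+\alpha\langle x^k-x^{k-1},x-x^k\rangle. \tag{19}
$$

Let $t^k=Dy^k-Ay^{k-1}+\tilde H^{1/2}z^{k-1}$, with $t^0$ arbitrary. By (3), $t^k-\tilde g(x^k)$ lies in $\mathcal C^N$ and is orthogonal to $y^k$. Substituting the $z$-update gives

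$$
u_k:=t^k-\tilde H^{1/2}z^k-J^2y^k-Av=A(y^k-y^{k-1}-v).
$$

Put $\pi_k=(-\alpha(x^k-x^{k-1}),\,0,\,-\tilde H^{1/2}y^k,\,0)$. Then $M\delta_k=(-\pi_k,u_k)$. On $\operatorname{dom}F$, the function $F(\xi,u)+\langle y^k,u\rangle-\langle\pi_k,\xi\rangle$ equals, up to a constant,

$$
f(x)+\alpha\langle x^k-x^{k-1},x\rangle+\langle y^k,t\rangle+\tfrac12\|e-Jy^k\|^2.
$$

By (19) and $y^k\in\mathcal K$, this is minimized at $(\xi_k,u_k)$. Hence (5) holds.

The second inequality in (8) is $\|\delta_k\|_M^2\le s_k^2$. For the first, (18) gives

$$
\|r(x^k)\|^2-\|r^\star\|^2\le\|E^Tt^k\|^2-\|r^\star\|^2=\|E^Tu_k\|^2+2\kappa\langle v,u_k\rangle.
$$

The right side is at most $\kappa s_k^2$, since $\|E^Tu_k\|^2\le\kappa\|y^k-y^{k-1}-v\|_A^2$.

*Part 2.* If $x$ is bounded, then the equality entries of $t$ are bounded and its inequality entries are bounded below. Their sums over the agents are bounded by (18), so $t$ is bounded. Then (7) bounds $z$, because $\tilde H^{1/2}$ is injective on its range. For the quantitative claim, use in addition $\|r^\star\|\le\sqrt N\Lambda$ and $\|\sigma\|\le\|E^T\sigma\|$ for $\sigma\in\mathcal C^N$.

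*Part 3.* If $F(\xi,0)<\infty$, then $x$ is feasible for (LV) by (18). Conversely, a feasible $x$ admits $t\in\tilde g(x)+\mathcal C^N$ with $E^Tt=r^\star$. Then $t-Av\in\operatorname{range}\tilde H$, so (7) can be satisfied with $e=0$ and $u=0$. This identifies the optimal value and the minimizers. Under Assumption 2, Part 2 shows that the minimizers form a bounded set.

If (2) had no solution, its closed convex objective would be bounded above on a ray $x+\theta d$, $\theta\ge0$, with $d\ne0$. The penalty terms are nonnegative, so $f$ is bounded above on this ray. Since $f$ has an affine minorant, the penalty is $O(\theta)$. Therefore $[g_i]_+$ and $h_i$ are $O(\sqrt\theta)$. By convexity, every entry of $g_i$ is then bounded above on the ray, and $h_i$ is constant. The ray in direction $d$ from a point of $X^\star$ would stay in $X^\star$, contradicting Assumption 2. ∎

### B. Proof of Proposition 2

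Let $(x^\circ,w^\circ)$ be feasible for (LV′) with finite value. The projection property of $r$ gives

$$
\langle r,K(x-x^\circ)\rangle\ge0\ \text{ on }\operatorname{dom}f,\qquad \langle r,L(w-w^\circ)\rangle\ge0\ \text{ on }\operatorname{dom}g.
$$

On $\operatorname{dom}F$ these two numbers sum to $\langle r,u\rangle$. This proves (4) for $v=\beta r$, and the bounds on either choice of $T$ below. Put $u_k=Kx^k+Lw^k-c-r$.

For (9), take

$$
T=\beta\langle r,L(w-w^\circ)\rangle,\qquad \eta_k=\lambda^k+\beta(r+u_k),\qquad \|(x,w,\eta)\|_M^2=\|\eta-\beta Lw\|^2/\beta,
$$

with $w^0$ arbitrary. The vector $\eta_k-\beta Lw^k=\lambda^k+\beta(Kx^k-c)$ has increment $\beta(r+u_k)$. Hence $M\delta_k=(-\pi_k,u_k)$ with $\pi_k=(0,\beta L^*u_k)$. The optimality conditions $-K^*\eta_k\in\partial f(x^k)$ and $-L^*\lambda^k\in\partial g(w^k)$ give the inclusion in (5).

For (10), take

$$
T=\beta\langle r,K(x-x^\circ)\rangle,\qquad \|(x,w,\eta)\|_M^2=\|x\|^2/\tau-2\langle Kx,\eta\rangle+\|\eta\|^2/\beta.
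$$

The step condition makes $M$ positive semidefinite. The $\eta$-update gives $M\delta_k=(-\pi_k,u_k)$ with

$$
\pi_k=\big((x^{k-1}-x^k)/\tau+K^*(\eta_k-\eta_{k-1}-\beta r),\ 0\big).
$$

The conditions $(x^{k-1}-x^k)/\tau-K^*\eta_{k-1}\in\partial f(x^k)$ and $\eta_k\in\partial g(w^k)$ give the inclusion in (5). ∎

### C. Proof of Lemma 1

Monotonicity of $\partial F$ at steps $k$ and $k+1$ reads $\langle\delta_{k+1}-\delta_k,\delta_{k+1}+\nu\rangle_M\le0$. Expanding squares and using (6) gives (11).

The subgradient inequality at step $k$, evaluated at $(\xi^\circ,0)$, gives $\ell_k\le\langle\pi_k,\xi_k-\xi^\circ\rangle$. By (5), we also have the identity

$$
\ell_k=\gamma_k+k\langle v,u_k\rangle+\langle\zeta_k,\delta_k\rangle_M+\langle\pi_k,\xi_k-\xi^\circ\rangle.
$$

Since $\langle v,u_k\rangle\ge0$ and $|\langle\pi_k,\xi_k-\xi^\circ\rangle|\le s_k\varrho_k$, these two relations prove (13). They also give

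$$
\gamma_k+k\langle v,u_k\rangle+\langle\zeta_k,\delta_k\rangle_M\le0,
$$

which implies the first part of (12). For the second part, substitute

$$
2\langle\zeta_k,\delta_k\rangle_M=\|\zeta_k\|_M^2-\|\zeta_{k-1}\|_M^2+\|\delta_k\|_M^2,
$$

use $k\langle v,u_k\rangle\ge\langle v,u_k\rangle$, and sum. ∎

### D. Proof of Theorem 6

Write $x_1^k=(a_k,b_k)$ and $q_k=y_1^k$. For $(a,b)\in X_1$, inequality (19) becomes

$$
f(a_k,b_k)+q_kb_k\le f(a,b)+q_kb+\alpha(a_k-a_{k-1})(a-a_k)+\alpha(b_k-b_{k-1})(b-b_k). \tag{20}
$$

Summing (18) gives $E^TAy^k=\sum_{j\le k}b_j$, and therefore

$$
q_k=\kappa^{-1}\sum_{j=1}^kb_j+O(\|y^k\|_{\tilde H}). \tag{21}
$$

By Theorem 4 with $y^\circ=0$, there is $C\ge1$, uniform on bounded subsets of $\mathcal F$, such that

$$
0\le b_k\le C/\sqrt k,\qquad -C\le q_k\le C\sqrt k. \tag{22}
$$

**Step 1: continuity and approximation.** The subproblems are strongly convex in $b$. By induction, $b_k$, $y^k$ and $f(a_k,b_k)$ depend continuously on $f$. For $\alpha>0$, so does $a_k$.

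Lipschitz functions are dense in $\mathcal F$. Indeed, given $f$ and $\epsilon>0$, take a Lipschitz convex $\hat f$ within $\epsilon$ of $f$, for example by infimal convolution with a large multiple of the norm. For large $\Gamma$, the function $\max\{\hat f-\epsilon,-\Gamma b\}$ belongs to $\mathcal F$ and is within $2\epsilon$ of $f$.

Below, $f_0\in\mathcal F$ is Lipschitz with constant $L_0$, so $|f_0(a,b)|\le L_0b$. We take $0<\epsilon\le1$.

**Step 2: claim 1.** Let $O_n$ consist of those $f$ for which some $k\ge n$ satisfies

$$
\min_{1\le j\le k}b_j>\frac{\psi_k}{\sqrt k},\qquad f(a_k,b_k)<-\psi_k,\qquad \frac1k\sum_{j=1}^kf(a_j,b_j)<-\psi_k.
$$

This set is open. For a large $k$, put

$$
\Gamma=2(L_0+\alpha+C\sqrt k),\qquad f=\max\{f_0-\epsilon,-\Gamma b\},
$$

where $C$ is the constant of (22) for the closed unit ball around $f_0$. Then $f\in\mathcal F$ and $f_0-\epsilon\le f\le f_0$.

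For $j\le k$, apply (20) at step $j$ with $(a,b)=(a_j,\epsilon/\Gamma)$. With (22), this gives

$$
f(a_j,b_j)\le-\epsilon+(L_0+\alpha+C\sqrt k)\frac\epsilon\Gamma+(C+\alpha)b_j=-\frac\epsilon2+(C+\alpha)b_j.
$$

Since $f\ge-\Gamma b$, we obtain $b_j\ge\epsilon/(2(\Gamma+C+\alpha))$, which has order $\epsilon/\sqrt k$. By (22), also $f(a_j,b_j)\le-\epsilon/2+C(C+\alpha)/\sqrt j$. As $\psi_k\to0$, we have $f\in O_n$ for $k$ large enough.

So each $O_n$ is open and dense. By convexity, claim 1 holds on their intersection.

**Step 3: claim 2.** Let $V_n$ be the open set of $f$ for which $a_k<1/n$ for some $k\ge n$. Take $f=f_0-\epsilon\sqrt{(1-a)b}\in\mathcal F$. Applying (20) at $(0,b_k)$ gives

$$
\tfrac\epsilon2a_k\sqrt{b_k}-2L_0b_k\le f(a_k,b_k)-f(0,b_k)\le\tfrac\alpha2(a_{k-1}^2-a_k^2).
$$

Suppose $f\notin V_n$. Since $b_k\to0$, the left side is eventually at least $b_k$. Thus $\sum_kb_k<\infty$, and by (21), $q_k$ converges to some $q$. The steps $x^k-x^{k-1}$ tend to zero by (8). Passing to the limit in (20) at $(0,b)$ gives

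$$
0\le(L_0+q)b-\epsilon\sqrt b,
$$

which is false for small $b>0$. Hence $V_n$ is dense.

By symmetry, so is the open set on which $a_k>1-1/n$ for some $k\ge n$. On the intersection of all these sets, $\liminf a_k=0$ and $\limsup a_k=1$. As $a_k-a_{k-1}\to0$, every point of $[0,1]$ is a cluster point.

**Step 4: claim 3.** The governing sequence of DRS is $(a_k,-q_k)$, where now $q_k=q_{k-1}+b_k$. Inequality (20) holds with $\alpha=1$ and its last term deleted. Theorem 5 gives $b_k\to0$ and $a_k-a_{k-1}\to0$. So Step 3 applies unchanged.

Baire's theorem, applied to all the open dense sets above, completes the proof. ∎

### E. Proof of Proposition 3

Relations (20) and (21) remain valid. Suppose $f(x^k)\to0$. Apply Lemma 1 with a minimizer $\xi^\circ$ and $\eta^\circ=0$. Since $\gamma_k\ge f(x^k)$, (11) and (12) give

$$
\|\zeta_k\|_M^2+ks_k^2=o(k).
$$

As $\alpha>0$, it follows that $a_k=o(\sqrt k)$. By (8), $b_k\to0$ and $\|y^k\|_{\tilde H}\to0$. By (21), $q_k=o(\sqrt k)$ and $\liminf q_k\ge0$.

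Apply (20) at the point $(a_k+\sqrt k,\,1/\sqrt k)$, where $f=-1$. This gives

$$
\alpha\sqrt k\,(a_k-a_{k-1})\ge1-o(1).
$$

Summing contradicts $a_k=o(\sqrt k)$. ∎
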